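# Minimax Estimation of All Conditional Quantiles via the K-NN Fused Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile $K$-NN fused lasso is known to estimate one conditional quantile of bounded variation at the rate $n^{-1/d}$, up to an unspecified power of $\log n$ and in a Huber-type loss. We show that a single tuning parameter estimates all quantiles together, at the rate $(\log n/n)^{1/d}$ for $d\ge3$ and $(\log n)^{3/4}n^{-1/2}$ for $d=2$. Our loss charges each design point for its own worst quantile level. The same rates hold for the squared Kolmogorov distance between the fitted and true conditional distributions, with no moment, density or continuity assumption on the response. For $d\ge3$ the rate is minimax up to a constant. For $d=2$ it cannot be improved by any deterministic penalty level or by using more neighbors.

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ lies in a metric space $(\mathcal X,d_{\mathcal X})$ of intrinsic dimension $d\ge2$. Write $F_x$ for the distribution function of $Y$ given $X=x$, and put
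$$F_i=F_{x_i},\qquad \theta_i^*(\tau)=F_i^{-1}(\tau),\qquad 0<\tau<1 .$$
Ye and Padilla (2021) estimate $\theta^*(\tau)$ by
$$\hat\theta(\tau)\in\arg\min_{\theta\in\mathbb R^n}\ \sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\|\nabla_G\theta\|_1,\tag{1}$$
where $\rho_\tau(u)=(\tau-1\{u\le0\})u$ and $\|\nabla_G\theta\|_1$ is the total variation on the $K$-nearest-neighbor graph. Let
$$\ell(u)=\min\{|u|,u^2\},\qquad \Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\ell(\delta_i).$$
For a fixed $\tau$ and a quantile of bounded variation, they prove that $\Delta_n^2(\hat\theta(\tau)-\theta^*(\tau))=O_{\mathbb P}\{n^{-1/d}\mathrm{poly}(\log n)\}$.

We strengthen this theorem for the same estimator, under the same assumptions on the covariates. Define
$$r_n=\begin{cases}(\log n)^{3/4}n^{-1/2},&d=2,\\ (\log n/n)^{1/d},&d\ge3.\end{cases}$$
Our main result is that
$$\frac1n\sum_{i=1}^n\ \sup_{\tau\in\mathcal T}\ \ell\big(\hat\theta_i(\tau)-\theta_i^*(\tau)\big)=O_{\mathbb P}(r_n)\tag{2}$$
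when bounded variation and the usual growth condition hold uniformly over a set $\mathcal T$ of levels. For bounded quantiles, $\ell$ can be replaced by the squared error, even under Cauchy noise.

The fitted quantiles also define distribution functions $\hat F_i$. If $x\mapsto F_x$ has bounded variation in the Kolmogorov metric, then
$$\frac1n\sum_{i=1}^n\|\hat F_i-F_i\|_\infty^2=O_{\mathbb P}(r_n),\tag{3}$$
with no other condition on the response. We complement both results with lower bounds.

### 1.1 Previous Work

For least squares on grids, Hütter and Rigollet (2016) and Sadhanala et al. (2016) gave upper and lower bounds for total variation denoising. Padilla et al. (2020) treated the $K$-NN graph under sub-Gaussian noise and obtained $n^{-1/d}(\log n)^\alpha$ for $\alpha>5/2+1/d$. Hu et al. (2022) proved rates that are minimax up to logarithms for several geometric graphs. Zhang (2026) obtained elementwise bounds on the planar grid for rectangular signals and Gaussian noise. That work uses the estimate of Ding and Wirth (2023), which goes back to Leighton and Shor (1989) and is also the origin of our exponent $3/4$.

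For the quantile loss, the closest risk bounds are those of Padilla and Chatterjee (2022) on grids and Ye and Padilla (2021) on $K$-NN graphs. Both concern $\Delta_n^2$ at one level. Ghoshal and Chatterjee (2026) proved pointwise bounds in one dimension. Chatterjee and Ghoshal (2026) gave exact min-max formulas for the fitted values on any graph. In distributional regression, Madrid Padilla et al. (2025) bounded $\sup_t n^{-1}\sum_i(\hat F_i(t)-F_i(t))^2$ for several other estimators, with the supremum outside the sum.

Our proofs borrow several ideas.

- The comparison of the graph with a grid comes from von Luxburg et al. (2014) and Padilla et al. (2020).
- The optimality condition for level sets is classical; see Chambolle and Darbon (2009) and Chatterjee and Ghoshal (2026).
- Lemma 10 adapts the density estimates for minimal surfaces, which Chambolle et al. (2017) used in denoising.
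- Lemma 11 is a discrete, metric-valued form of the weak-type inequality of Brezis et al. (2024), with their parameter $\gamma=-2$.
- Lemma 12 uses the observation, familiar from Kinnunen (1997), that a supremum of averages inherits their regularity.

### 1.2 Outline of the Paper

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. Quantile K-NN Fused Lasso

The graph $G$ has vertex set $[n]=\{1,\dots,n\}$. Its edge set $E$ contains $\{i,j\}$ when one of $x_i,x_j$ is among the $K$ nearest neighbors of the other. Thus $\|\nabla_G\theta\|_1=\sum_{\{i,j\}\in E}|\theta_i-\theta_j|$. The constrained estimator $\hat\theta_\Gamma(\tau)$ minimizes $\sum_i\rho_\tau(y_i-\theta_i)$ subject to $\|\nabla_G\theta\|_1\le\Gamma$. Our results hold for any measurable choice of minimizers.

We use the same $\lambda$ at all levels. The fits then do not cross, by the standard submodularity argument (Topkis, 1978). Indeed, if $J_\tau$ is the objective in (1) and $\tau<\tau'$, then
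$$J_\tau(\theta\wedge\theta')+J_{\tau'}(\theta\vee\theta')\le J_\tau(\theta)+J_{\tau'}(\theta')-(\tau'-\tau)\sum_i(\theta_i-\theta_i')_+ ,$$
which forces $\hat\theta(\tau)\le\hat\theta(\tau')$. Hence
$$\hat F_i(t)=\sup\{\tau\in(0,1):\hat\theta_i(\tau)\le t\},\qquad \sup\emptyset=0,$$
is a distribution function. At a new point $x$, let $\hat F_x$ be the average of $\hat F_i$ over the $K$ design points nearest to $x$.

### 2.1 Comparison with a bound at one level

Bounds at individual levels, even if they hold simultaneously, do not give (2) or (3), because the worst level varies with $i$. Monotonicity only shows that an error of size $u$ persists over a range of levels of length of order $u$. That argument yields $r_n^{2/3}$, a polynomial loss.

The stronger loss matters for prediction intervals. If $F_i$ is continuous, then
$$\sup_\tau|F_i(\hat\theta_i(\tau))-\tau|\le\|\hat F_i-F_i\|_\infty .$$
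So (3) controls the conditional coverage of the intervals $(\hat\theta_i(\tau_1),\hat\theta_i(\tau_2)]$, even when $\tau_1$ and $\tau_2$ depend on $i$ and on the data.

## 3. Theoretical Analysis

For a pseudo-metric $D$ on $[n]$, define
$$\|D\|=\sum_{\{i,j\}\in E}D_{ij},\qquad V_n(D)=\frac{\|D\|}{nK(K/n)^{1/d}} .$$
A pseudo-metric on $\mathcal X$ induces one on $[n]$ through $D_{ij}=D(x_i,x_j)$. We use
$$D^{\mathcal T}(x,x')=\sup_{\tau\in\mathcal T}|F_x^{-1}(\tau)-F_{x'}^{-1}(\tau)|,\qquad D^{\rm Kol}(x,x')=\|F_x-F_{x'}\|_\infty .$$
For $\mathcal T=\{\tau\}$ we have $\|D^{\mathcal T}\|=\|\nabla_G\theta^*(\tau)\|_1$, the quantity bounded in Assumption 1 of Ye and Padilla (2021).

**Assumption A (growth).** There is $\kappa\in(0,1]$ such that, for all $i$, $\tau\in\mathcal T$ and $u>0$,
$$F_i(\theta_i^*(\tau)+u)-\tau\ge\kappa\min\{u,1\},\qquad \tau-F_i(\theta_i^*(\tau)-u)\ge\kappa\min\{u,1\}.$$

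This holds when the conditional density is bounded below near the quantile, which is their Assumption 2.

**Assumption B (design).** The covariate has a density with respect to a measure $\mu$, bounded above and below by positive constants. For all $x\in\mathcal X$ and $0<r<r_0$, we have $c_{1,d}r^d\le\mu\{B_r(x)\}\le c_{2,d}r^d$. There is a bijection $h:\mathcal X\to[0,1]^d$ with
$$L_{\min}d_{\mathcal X}(x,x')\le\|h(x)-h(x')\|_2\le L_{\max}d_{\mathcal X}(x,x').$$
All constants here are positive.

These are their Assumptions 3–5, and they are in force throughout. Constants $c,C,c_0,C_0,\dots$ depend only on $d$ and the constants of Assumption B. Unnumbered constants may change from line to line, and $n$ is assumed to exceed a constant of this kind.

Let $\omega_n=(\log n)^{3/4}$ for $d=2$ and $\omega_n=(\log n)^{1/2}$ for $d\ge3$. For sufficiently large $C_0,C_1\ge1$, we take $C_0\log n\le K<n$ and set
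$$\lambda_0=C_1\max\{K^{-1},\,\omega_nK^{-3/2}\},\qquad \eta=\lambda K(K/n)^{1/d}.$$
Theorems 1–3 hold on a single event $\Omega$ with $\mathbb P(\Omega)\ge1-2n^{-2}$. This event does not depend on $\tau$, $\lambda$ or $\Gamma$. We begin with the constrained estimator.

**Theorem 1.** *Let Assumption A hold for $\mathcal T=\{\tau\}$, with $\kappa\ge C(\log n/n)^{1/2}$. On $\Omega$, for every $\Gamma\ge\|\nabla_G\theta^*(\tau)\|_1$,*
$$\Delta_n^2\big(\hat\theta_\Gamma(\tau)-\theta^*(\tau)\big)\le C\left(\frac{\lambda_0\Gamma}{\kappa n}+\frac{\log n}{\kappa^2n}\right).$$

The next two theorems are the main results.

**Theorem 2.** *Let Assumption A hold for a set $\mathcal T\subset(0,1)$. On $\Omega$, for every $\lambda\ge\lambda_0$ with $\eta\le c_0\kappa$,*
$$\frac1n\sum_{i=1}^n\sup_{\tau\in\mathcal T}\ell\big(\hat\theta_i(\tau)-\theta_i^*(\tau)\big)\le C\left(\frac{\eta\,V_n(D^{\mathcal T})}{\kappa}+\frac{\eta^2}{\kappa^2}\right).\tag{4}$$
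*If also $|\theta_i^*(\tau)|\le B_0$ for all $i$ and $\tau\in\mathcal T$, then (4) holds with $u^2$ in place of $\ell(u)$ and $(2B_0+1)C$ in place of $C$.*

Taking one level, $K\asymp\log n$ and the penalty used by Ye and Padilla recovers their theorem. The best rate comes from a smaller penalty. For $d\ge3$ it has order $1/\log n$, whereas theirs has order $(\log n)^{1/2}$.

**Theorem 3.** *Let the conditional distributions be arbitrary. On $\Omega$, for every $\lambda\ge\lambda_0$,*
$$\frac1n\sum_{i=1}^n\|\hat F_i-F_i\|_\infty^2\le C\left(\eta\,V_n(D^{\rm Kol})+\eta^2\right),\tag{5}$$
*and for every $i$ and $0<r\le1$,*
$$\|\hat F_i-F_i\|_\infty\le\frac{C\eta}{r}+\max_{j:\,d_{\mathcal X}(x_i,x_j)\le r}\|F_j-F_i\|_\infty .\tag{6}$$
*If an adversary who sees the sample alters $m$ responses before the fit, then (5) holds with $C\lambda Km/n$ added to its right side.*

To pass to function classes, let $X'$ be an independent copy of $X$ and define
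$$V(D)=\sup_{s>0}\ s^{-d-1}\,\mathbb E\big[D(X,X')\,1\{d_{\mathcal X}(X,X')\le s\}\big].$$
For $D(x,x')=|f(x)-f(x')|$, the $L^1$ translation estimate for functions of bounded variation gives $V(D)\le C\,\mathrm{TV}(f\circ h^{-1})$. Thus $V(D^{\mathcal T})$ is finite for compact $\mathcal T$ in any location-scale model whose location and scale have bounded variation. Similarly, $V(D^{\rm Kol})$ is finite for Cauchy responses with fixed scale, or for Poisson responses, when the location or mean has bounded variation.

**Corollary 4.** *Take $K=\lceil C_0\log n\rceil$ and $\lambda=\lambda_0$. Then $\eta\asymp r_n$ and $\mathbb E[V_n(D)1_\Omega]\le CV(D)$. In particular, (2) holds under Assumption A when $V(D^{\mathcal T})<\infty$. Without Assumption A, for $X$ independent of the sample,*
$$\mathbb E\,\frac1n\sum_i\|\hat F_i-F_i\|_\infty^2+\mathbb E\|\hat F_X-F_X\|_\infty^2\le C\{1+V(D^{\rm Kol})\}\,r_n .$$

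For $d\ge3$ this tuning has $\lambda K\asymp1$, so (3) survives $O(nr_n)$ adversarial outliers.

We end with optimality. Let $X$ be uniform on the Euclidean cube $[0,1]^d$, and let $y_i=f(x_i)+\epsilon_i$ with independent standard normal errors. Let $\mathcal C$ be the class of indicators of finite, possibly empty, unions of axis-parallel cubes whose sides $l_k$ satisfy $\sum_kl_k^{d-1}\le1$. On $\mathcal C$, both $V(D^{\mathcal T})$ and $V(D^{\rm Kol})$ are bounded, and Assumption A holds for every compact $\mathcal T$. For an estimator $\tilde\theta$ of the median, put
$$\mathcal R(\tilde\theta,f)=\mathbb E\,\frac1n\sum_i\min\{1,(\tilde\theta_i-f(x_i))^2\}.$$
This loss is at most $\Delta_n^2$. Theorem 2 and Corollary 4 give $\sup_{f\in\mathcal C}\mathcal R(\hat\theta(1/2),f)\le Cr_n$.

**Theorem 5.** *(a) For every $d\ge2$,*
$$\inf_{\tilde\theta}\sup_{f\in\mathcal C}\mathcal R(\tilde\theta,f)\ge c(\log n/n)^{1/d}.$$
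*The same lower bound holds for the expectation of the loss in (3).*

*(b) For $d=2$ and all deterministic $K\in[C_0\log n,n)$ and $\lambda>0$,*
$$\sup_{f\in\mathcal C}\mathcal R(\hat\theta(1/2),f)\ge c(\log n)^{3/4}n^{-1/2}.$$

## 4. Conclusion

For $d\ge3$, the quantile $K$-NN fused lasso is minimax up to a constant under bounded variation. It estimates the whole conditional distribution at the rate required for the median alone. For $d=2$ we have found its exact best rate over $K\ge C_0\log n$ and $\lambda>0$. That rate exceeds our lower bound for arbitrary estimators by $(\log n)^{1/4}$.

The results do not cover fixed $K$. The lower bounds concern bounded variation, and we do not claim that the logarithm is needed on smaller piecewise Lipschitz classes.

## Appendix A. K-NN Embeddings

For $T\subset[n]$, let $\partial T$ be the set of edges leaving $T$. For disjoint $T,T'$, let $e(T,T')$ be the number of edges between them. We write $\xi(T)=\sum_{i\in T}\xi_i$, and we use the coarea formula
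$$\|\nabla_Gg\|_1=\int|\partial\{g>u\}|\,du .$$

Split $[0,1]^d$ into $N^d$ equal cubes, called cells, indexed by the grid $[N]^d$. Let $v(i)$ be the cell of $h(x_i)$, and put
$$\mathrm{dist}(i,j)=\|v(i)-v(j)\|_\infty,\qquad B(i,s)=\{j:\mathrm{dist}(i,j)\le s\}.$$

**Lemma 6.** *There are constants $a\in(0,1)$ and $b\in\mathbb N$, a power of two $N\asymp(n/K)^{1/d}$, and a design event $\Omega_1$ of probability at least $1-n^{-2}$, on which:*

1. *every cell contains between $aK$ and $K$ points;*
2. *distinct $i,j$ with $\mathrm{dist}(i,j)\le1$ are adjacent;*
3. *adjacent $i,j$ satisfy $\mathrm{dist}(i,j)\le b$, and the $K$ nearest neighbors of any $x\in\mathcal X$ are within $d_{\mathcal X}$-distance $C/N$ of $x$.*

*Proof.* By Assumption B, $h(X)$ falls in any subcube of side $l$ with probability between $p_1l^d$ and $p_2l^d$, for constants $p_1,p_2>0$. Let $L=\sqrt d\,L_{\max}/L_{\min}$. Then
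$$d_{\mathcal X}(x,x'')\le d_{\mathcal X}(x,x')\ \Longrightarrow\ \|h(x)-h(x'')\|_\infty\le L\|h(x)-h(x')\|_\infty .$$
Let $N$ be the least power of two with $2p_2nN^{-d}(4L+3)^d\le K$. For large $C_0$, Chernoff's bound shows that all cell counts are within a factor two of their means with probability at least $1-n^{-2}$. The counts then lie in $[aK,K/(4L+3)^d]$, proving the first claim.

If $\mathrm{dist}(i,j)\le1$, the points at least as close to $x_i$ as $x_j$ occupy at most $(4L+3)^d$ cells. There are at most $K$ of them, proving the second claim.

Finally, $h(x)$ lies in a block of side $\min\{N,\lceil(2/a)^{1/d}\rceil\}$ cells. This block holds at least $K+1$ points, so the displayed implication gives the third claim. $\square$

On $\Omega_1$, all degrees lie in $[K,CK]$. Also $|B(i,s)|\le3^dKs^d$ for $s\ge1$, and $|B(i,s)|\ge aKs^d$ for $1\le s\le N$. Lemmas 7–12 take place on $\Omega_1$.

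For $A\subset[N]^d$, let $\partial A$ be its edge boundary in the grid. We use the isoperimetric inequality (Bollobás and Leader, 1991)
$$|\partial A|\ge c|A|^{1-1/d}\qquad\text{when }|A|\le N^d/2.\tag{7}$$

**Lemma 7.** *Given $T\subset[n]$, let $A$ be the set of cells where $T$ holds a strict majority, and let $\bar T=\{i:v(i)\in A\}$. Then*
$$|T\triangle\bar T|\le C|\partial T|/K,\qquad|\partial A|\le C|\partial T|/K^2 .$$
*If $T\subset B(i,R)$ with $1\le R\le N/8$ and $|T|\ge K/8$, then $|\partial T|\ge cK^2(|T|/K)^{1-1/d}$.*

*Proof.* Cells are cliques, so a cell with a minority of size $q$ contains at least $qaK/2$ edges of $\partial T$. Each edge of $\partial A$ accounts for at least $(aK/2)^2$ edges of $\partial T$. This proves the first two bounds.

In the last case $|A|\le(2R+1)^d\le N^d/2$. With $p=|\partial T|/K^2$, the first two bounds and (7) give $1/8\le|T|/K\le C(p+p^{d/(d-1)})$. Hence $p\ge c$, and so $|T|/K\le Cp^{d/(d-1)}$. $\square$

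## Appendix B. General Lemmas

Put $\xi_i^t=1\{y_i\le t\}-F_i(t)$.

**Lemma 8.** *There is an event $\Omega\subset\Omega_1$ of probability at least $1-2n^{-2}$ on which, with $\varepsilon_n=C_2(\log n/n)^{1/2}$,*
$$|\xi^t(T)|\le\tfrac12\lambda_0|\partial T|+\varepsilon_n|T|\qquad\text{for all }t\in\mathbb R,\ T\subset[n].$$

*Proof.* Condition on a design in $\Omega_1$. First let $\xi$ be one vector of independent centered variables, each with range in an interval of length one. Let $\zeta_v$ be its sum over cell $v$, and define
$$Z=\max_{0<|A|\le N^d/2}|\zeta(A)|/|\partial A| .$$
We claim that, with probability at least $1-n^{-5}$,
$$Z\le C\sqrt K\,\omega_n,\qquad|\xi([n])|\le C\sqrt{n\log n}.\tag{8}$$
The second bound is Hoeffding's inequality.

*The case $d\ge3$.* Write $N=2^J$, and let $P_j$ average over dyadic blocks of side $2^j$. Hoeffding's inequality and a union bound give $\|P_j\zeta\|_\infty\le C\sqrt{K\log n}\,2^{-jd/2}$ for all $j$. Averaging one coordinate at a time within each block gives
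$$\|(P_j-P_{j+1})1_A\|_1\le\|1_A-P_{j+1}1_A\|_1\le C2^j|\partial A| .$$
By (7), also $\|P_J1_A\|_1=|A|\le C2^J|\partial A|$. Now
$$\zeta(A)=\sum_{j<J}\langle P_j\zeta,(P_j-P_{j+1})1_A\rangle+\langle P_J\zeta,P_J1_A\rangle .$$
Hence $Z\le C\sqrt{K\log n}\sum_{j\ge0}2^{j(1-d/2)}\le C\sqrt{K\log n}$.

*The case $d=2$.* For independent standard normal variables $(\gamma_v)$,
$$\mathbb E\max_{\emptyset\ne A\subset[N]^2}\frac{|\gamma(A)|}{|\partial_{\mathbb Z^2}A|}\le C(\log N)^{3/4},$$
where $\partial_{\mathbb Z^2}$ is the edge boundary in the full lattice. For connected sets this is Proposition 2.2 and equation (11) in the arXiv version of Ding and Wirth (2023). General sets follow by splitting into components.

If $|A|\le N^2/2$, then $|\partial_{\mathbb Z^2}A|\le C|\partial A|$. Indeed, each row or column meeting $A$ adds at most two edges. Such a line either contains an edge of $\partial A$ or lies entirely in $A$, and at most $2|A|/N\le C|\partial A|$ lines lie in $A$.

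Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages therefore give $\mathbb EZ\le C\sqrt K(\log n)^{3/4}$. As a function of $\xi$, $Z$ is convex with Lipschitz constant at most $\max_A\sqrt{K|A|}/|\partial A|\le C\sqrt K$. A convex 1-Lipschitz function of independent variables in unit intervals exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 6.10). This proves (8).

*General sets.* With $A$ as in Lemma 7,
$$|\xi(T)|\le|T\triangle\bar T|+Z|\partial A|+|\xi([n])|\,1\{|A|>N^d/2\},$$
where we pass to the complement of $A$ when $|A|>N^d/2$. In that case $|T|\ge an/4$. Thus
$$|\xi(T)|\le C(K^{-1}+\omega_nK^{-3/2})|\partial T|+C(\log n/n)^{1/2}|T|.\tag{9}$$

*Uniformity in $t$.* Let $t_k=\inf\{t:\sum_iF_i(t)\ge k/n\}$ for $1\le k<n^2$. With probability at least $1-n^{-2}$, (9) holds for all the vectors $\xi^{t_k}$ and their left limits $\xi^{t_k-}$. Put $t_0=-\infty$ and $t_{n^2}=\infty$, where these vectors vanish. For $t_k\le t<t_{k+1}$, monotonicity gives
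$$\xi^{t_k}(T)-1/n\le\xi^t(T)\le\xi^{t_{k+1}-}(T)+1/n .$$
For nonempty $T$, the term $1/n$ is absorbed by the last term of (9). Choosing $C_1,C_2$ large completes the proof. $\square$

Note that $\varepsilon_n\le C/N$. For $\lambda\ge\lambda_0$ we also have $\lambda K\ge1$ and $\eta\asymp\lambda K/N$.

A *level pair* $(S,w)$ is either of the following, for some $\tau$ and $t$:
$$S=\{j:\hat\theta_j(\tau)>t\},\quad w_j=F_j(t)-\tau;\qquad\qquad S=\{j:\hat\theta_j(\tau)\le t\},\quad w_j=\tau-F_j(t).$$

**Lemma 9.** *For any $\lambda>0$ and $T\subset S=\{j:\hat\theta_j(\tau)>t\}$,*
$$\sum_{j\in T}(1\{y_j\le t\}-\tau)+\lambda|\partial T|\le2\lambda\,e(T,S\setminus T).\tag{10}$$
*For $S=\{j:\hat\theta_j(\tau)\le t\}$ the same holds with the sum negated. Both statements hold for every design. On $\Omega$, for $\lambda\ge\lambda_0$, every level pair and every $T\subset S$ satisfy*
$$\sum_{j\in T}(w_j-\varepsilon_n)+\tfrac12\lambda|\partial T|\le2\lambda\,e(T,S\setminus T).\tag{11}$$

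*Proof.* Lower $\hat\theta(\tau)$ on $T$. The one-sided derivative of the objective is nonnegative, and it is at most
$$\sum_{j\in T}(\tau-1\{y_j\le t\})-\lambda e(T,S^c)+\lambda e(T,S\setminus T).$$
Since $|\partial T|=e(T,S^c)+e(T,S\setminus T)$, this gives (10). For the other kind of set, raise $\hat\theta(\tau)$ on $T$. Lemma 8 then yields (11). $\square$

## Appendix C. Theorem 1

Write $\hat\theta=\hat\theta_\Gamma(\tau)$, $\theta^*=\theta^*(\tau)$ and $\delta=\hat\theta-\theta^*$. Let $T_t^+=\{i:\theta_i^*\le t<\hat\theta_i\}$ and $T_t^-=\{i:\hat\theta_i\le t<\theta_i^*\}$. Since $\theta^*$ is feasible,
$$0\ge\sum_i\int_{\theta_i^*}^{\hat\theta_i}(1\{y_i\le t\}-\tau)\,dt\ge\frac\kappa2\sum_i\ell(\delta_i)+\int\{\xi^t(T_t^+)-\xi^t(T_t^-)\}\,dt .$$
We have $|\partial T_t^\pm|\le|\partial\{\hat\theta>t\}|+|\partial\{\theta^*>t\}|$. By Lemma 8 and the coarea formula, the last integral is at least $-2\lambda_0\Gamma-\varepsilon_n\|\delta\|_1$. When $\varepsilon_n\le\kappa/4$, we have $\varepsilon_n|u|\le\kappa\ell(u)/4+\varepsilon_n^2/\kappa$ for all $u$. Rearranging proves the theorem. $\square$

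## Appendix D. Theorems 2 and 3

The plan is to construct, for each error size, one exceptional set that serves all level pairs. We work on $\Omega$ with $\lambda\ge\lambda_0$, except that Lemmas 11 and 12 need only $\Omega_1$.

### D.1 Auxiliary lemmas

Let $c_1$ be the constant fixed in the next proof. For $U\subset[n]$ and $R\ge1$, let $U^R$ consist of the $i$ for which at least one of the following holds:

- $i\in U$, or $|U\cap B(i,b)|\ge K/8$;
- for some $s\in[1,R]$, at least $c_1K^2s^{d-1}$ edges of $\partial U$ have an endpoint in $B(i,s)$.

Then
$$|U^R|\le C|U|+CR\,|\partial U|/K.\tag{12}$$
Indeed, double counting bounds the first class by $C|U|$. For the second class, round $s$ up to a power of two $s'\le2R$. An edge touches $B(i,s')$ for at most $CKs'^d$ indices $i$. So this scale contributes at most $Cs'|\partial U|/K$ indices, and summing over $s'$ gives (12).

**Lemma 10.** *There is a constant $M\ge2b$ with the following property. Let $(S,w)$ satisfy (11) for all $T\subset S$. Let $0<\delta\le1$ and $M\lambda K/\delta\le R\le N/8$. Then for every $U$ and every $i\in S\setminus U^R$, some $j\in B(i,R)\setminus U$ has $w_j<\delta$.*

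*Proof.* Suppose not. For large $M$ we have $\delta\ge8M/N\ge2\varepsilon_n$. By (11), every $T\subset(S\setminus U)\cap B(i,R)$ then satisfies
$$\delta|T|+\lambda|\partial T|\le4\lambda\,e(T,S\setminus T).\tag{13}$$
Let $T_k=(S\setminus U)\cap B(i,kb)$ and $m_k=|T_k|/K$. Taking $T=\{i\}$ in (13) shows that at least $K/4$ neighbors of $i$ lie in $S$. Since $i\notin U^R$, this gives $m_1\ge1/8$.

Let $kb\le R$. An edge from $T_k$ to $S\setminus T_k$ ends in $T_{k+1}\setminus T_k$ or in $U$. Therefore
$$e(T_k,S\setminus T_k)\le CK^2(m_{k+1}-m_k)+c_1K^2(kb)^{d-1}.$$
By (13) and Lemma 7, there is a constant $\alpha\in(0,1)$, independent of $c_1$ and $M$, with
$$m_{k+1}-m_k\ge\frac{\alpha\delta}{\lambda K}m_k+2\alpha m_k^{1-1/d}-c_1(kb)^{d-1}.$$
Fix $\beta\in(0,1/8]$ with $2^d\beta\le\alpha\beta^{1-1/d}$, and set $c_1=\alpha\beta^{1-1/d}b^{1-d}$. If $m_k\ge\beta k^d$, then
$$m_{k+1}\ge\Big(1+\frac{\alpha\delta}{\lambda K}\Big)m_k+2^d\beta k^{d-1}\ge\beta(k+1)^d .$$
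By induction, these inequalities hold whenever $kb\le R$.

Take $k=\lfloor R/(2b)\rfloor\ge R/(4b)$. Using $1+x\ge e^{x/2}$ on $[0,1]$,
$$(6bk)^d\ge m_{2k}\ge\Big(1+\frac{\alpha\delta}{\lambda K}\Big)^k\beta k^d\ge e^{\alpha M/(8b)}\beta k^d .$$
This is false for large $M$. $\square$

For a finite pseudo-metric $D$ on $[n]$ and $H>0$, define
$$A_s(i)=\frac1{Ks^d}\sum_{j\in B(i,s)}D_{ij},\qquad q_{s,H}(i)=\frac{\#\{j\in B(i,s):D_{ij}>H/s\}}{Ks^d}.$$

**Lemma 11.** *With $s$ ranging over the powers of two in $[1,N]$,*
$$\sum_iA_s(i)\le\frac{Cs\|D\|}K\ \text{ for each }s,\qquad\sum_s\sum_i\Big(\frac Hs\Big)^2q_{s,H}(i)\le\frac{CH\|D\|}K .$$

*Proof.* Choose a representative point in each cell. Let $u_i$ be the $D$-distance from $i$ to the representative of its cell. Give each grid edge a weight $\nu$, the $D$-distance between the representatives of its endpoints. For independent uniform choices, Lemma 6 gives $\mathbb E\sum_iu_i\le2\|D\|/(aK)$ and $\mathbb E\sum\nu\le\|D\|/(aK)^2$. So we can fix a choice with
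$$\sum_iu_i+K\sum\nu\le C\|D\|/K.\tag{14}$$

A *window* of scale $s$ is the set of edges of an axis-parallel grid line lying between positions $ms$ and $(m+2)s$, where $m\in\mathbb Z$. Each grid edge belongs to two windows of each scale.

For $j\in B(i,s)$, go from $v(i)$ to $v(j)$ by changing the coordinates in order. Each of the $d$ segments lies in a window of scale $s$. Calling these windows $I_1,\dots,I_d$,
$$D_{ij}\le u_i+u_j+\nu(I_1)+\dots+\nu(I_d).\tag{15}$$
A given window is used by at most $CK^2s^{d+1}$ pairs $(i,j)$. This is because its line fixes $d-1$ of the $2d$ coordinates of $(v(i),v(j))$, and each remaining coordinate has at most $2s+1$ values. Summing (15) gives $\sum_iA_s(i)\le C\sum_iu_i+CKs\sum\nu$. With (14), this proves the first bound.

For the second, put $H'=H/(d+2)$, and call a window $I$ of scale $s(I)$ *heavy* if $\nu(I)>H'/s(I)$. By (15),
$$\sum_iq_{s,H}(i)\le C\,\#\{i:u_i>H'/s\}+CKs\,\#\{\text{heavy windows of scale }s\}.$$
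Since $s\ge1$, a geometric sum gives $\sum_s(H/s)^21\{u_i>H'/s\}\le CHu_i$. The double sum in the lemma is therefore at most
$$CH\sum_iu_i+CKH^2\sum_{I\text{ heavy}}\frac1{s(I)} .$$

List the heavy windows by increasing scale, and keep a window if it shares no edge with those already kept. Every heavy window shares an edge with a kept window of no larger scale. A kept window $I$ shares an edge with at most four windows of each scale $s\ge s(I)$. Hence
$$\sum_{I\text{ heavy}}\frac1{s(I)}\le8\sum_{I\text{ kept}}\frac1{s(I)}\le\frac8{H'}\sum_{I\text{ kept}}\nu(I)\le\frac8{H'}\sum\nu .$$
Now apply (14). $\square$

The next lemma encodes the local oscillation of $D$ in one real vector, whose total variation is at most a constant times $\|D\|$.

**Lemma 12.** *Let $H\in[b,N/8]$ be a power of two. There is $g\in[0,\infty)^n$ with*
$$\sum_i\ell(g_i)\le CH\|D\|/K,\qquad\|\nabla_Gg\|_1\le C\|D\|,$$
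*and the following property. For every $\delta\in2^{\mathbb Z}$ with $\delta\ge8H/N$, putting $R_\delta=H/\min\{\delta,1\}$,*
$$\mathrm{dist}(i,j)\le R_\delta\ \text{ and }\ g_i,g_j<\delta/2\quad\Longrightarrow\quad D_{ij}<4\delta.\tag{16}$$

*Proof.* Let $s$ range over the powers of two in $[H,N/8]$. Define
$$\chi_s(i,l)=\min\{1,(3-\mathrm{dist}(i,l)/s)_+\},\qquad\psi_s(u)=\min\{H/s,(u-H/s)_+\},$$
$$g_i^s=\frac1{aKs^d}\sum_l\chi_s(i,l)\psi_s(D_{il}),\qquad g_i^0=\frac1{aKH^d}\sum_l\chi_H(i,l)D_{il},$$
and let $g_i=\max\{g_i^0,\max_sg_i^s\}$. Put
$$W_i=A_{4H}(i)+\sum_s(H/s)^2q_{4s,4H}(i).$$
Lemma 11 gives $\sum_iW_i\le CH\|D\|/K$.

*Size.* We have $g_i^0\le CA_{4H}(i)$ and $g_i^s\le C(H/s)q_{4s,4H}(i)$. Since $q_{4s,4H}\le3^d$, it follows that $\ell(g_i)\le g_i^0+\sum_s(g_i^s)^2\le CW_i$.

*Variation.* Let $\{i,j\}\in E$. The triangle inequality gives $|\psi_s(D_{il})-\psi_s(D_{jl})|\le D_{ij}$. Also $|\chi_s(i,l)-\chi_s(j,l)|\le b/s$, and this difference vanishes outside $B(i,4s)$. Thus
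$$|g_i^s-g_j^s|\le CD_{ij}+\frac{CH}{s^2}q_{4s,4H}(i),\qquad|g_i^0-g_j^0|\le CD_{ij}+\frac CHA_{4H}(i).$$
A difference of maxima is at most the maximum of the differences, so $|g_i-g_j|\le CD_{ij}+CW_i/H$. Summing over edges, with degrees at most $CK$, gives $\|\nabla_Gg\|_1\le C\|D\|$.

*Property (16).* Put $s=R_\delta$. Every $l\in B(i,s)$ has $\chi_s(i,l)=\chi_s(j,l)=1$, and there are at least $aKs^d$ such $l$.

If $\delta\le1$, then $\delta=H/s$. The average of $\psi_s(D_{il})+\psi_s(D_{jl})$ over these $l$ is at most $g_i^s+g_j^s<\delta$. So some $l$ has $D_{il}<2\delta$ and $D_{jl}<2\delta$.

If $\delta>1$, then $s=H$. Averaging $D_{ij}\le D_{il}+D_{jl}$ gives $D_{ij}\le g_i^0+g_j^0<\delta$. $\square$

**Proposition 13.** *Let $0<\kappa\le1$ and $\eta\le c_0\kappa$. Consider any family of triples $(S,w,\phi)$ such that:*

- *$(S,w)$ satisfies (11) for all $T\subset S$;*
- *$|\phi_i-\phi_j|\le D_{ij}$ for all $i,j$;*
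- *$w_j\ge\kappa\min\{\phi_j,1\}$ whenever $\phi_j>0$.*

*Let $\mathcal E_i$ be the supremum of $(\phi_i)_+$ over the triples with $i\in S$. Then*
$$\frac1n\sum_i\ell(\mathcal E_i)\le C\left(\frac{\eta V_n(D)}\kappa+\frac{\eta^2}{\kappa^2}\right).$$

*Proof.* The graph is connected, so we may assume that $D$ is finite. Let $H$ be the power of two in $[M\lambda K/\kappa,2M\lambda K/\kappa)$. For small $c_0$ we have $b\le H\le N/8$. Take $g$ from Lemma 12.

For each $\delta\in2^{\mathbb Z}$ with $\delta\ge\delta_0:=8H/N$, choose $u\in(\delta/4,\delta/2)$ minimizing $|\partial\{g>u\}|$, and put $U_\delta=\{g>u\}$. These intervals are disjoint, so the coarea formula gives
$$\sum_\delta\delta\,|\partial U_\delta|\le4\|\nabla_Gg\|_1\le C\|D\|.\tag{17}$$

We claim that $\{i:\mathcal E_i>5\delta\}\subset U_\delta^{R_\delta}$. Otherwise some triple has $i\in S\setminus U_\delta^{R_\delta}$ and $\phi_i>5\delta$. By (16), every $j\in B(i,R_\delta)\setminus U_\delta$ has $\phi_j>\delta$, and hence $w_j\ge\kappa\min\{\delta,1\}$. This contradicts Lemma 10, applied with $\kappa\min\{\delta,1\}$ in place of $\delta$.

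Now use (12), the identity $\ell(\delta)R_\delta=H\delta$, and the bounds $2\ell(u)\le\ell(2u)\le4\ell(u)$:
$$\begin{aligned}\sum_i\ell(\mathcal E_i)&\le Cn\delta_0^2+C\sum_{\delta\ge\delta_0}\ell(\delta)\,\#\{i:\mathcal E_i>5\delta\}\\&\le Cn\delta_0^2+C\sum_\delta\ell(\delta)\,\#\{i:g_i>\delta/4\}+\frac{CH}K\sum_\delta\delta\,|\partial U_\delta| .\end{aligned}$$
The middle sum is at most $C\sum_i\ell(g_i)$. By Lemma 12 and (17), the total is at most $Cn\delta_0^2+CH\|D\|/K$. Finally, $\delta_0\le C\eta/\kappa$, $H/K\le C\lambda/\kappa$ and $\lambda\|D\|=n\eta V_n(D)$. $\square$

### D.2 Proof of Theorem 2

Apply Proposition 13 with $D=D^{\mathcal T}$ to all level pairs with $\tau\in\mathcal T$. Take $\phi_j=t-\theta_j^*(\tau)$ for pairs of the first kind and $\phi_j=\theta_j^*(\tau)-t$ for pairs of the second. The hypotheses follow from Lemma 9 and Assumption A, and
$$\mathcal E_i=\sup_{\tau\in\mathcal T}|\hat\theta_i(\tau)-\theta_i^*(\tau)| .$$
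This proves (4).

Suppose the quantiles are bounded by $B_0$. Take the pair of the first kind with $t=B_0+1$, or the pair of the second kind with $t=-B_0-1$. In both cases $w_j\ge\kappa>\varepsilon_n$ for all $j$, provided $c_0$ is small. Then (11) with $T=S$ forces $S=\emptyset$. So every error $u$ satisfies $|u|\le2B_0+1$, and therefore $u^2\le(2B_0+1)\ell(u)$. $\square$

### D.3 Proof of Theorem 3

Use all level pairs, with $\phi=w$, $\kappa=1$ and $D=D^{\rm Kol}$. Fix $u\ge0$. If $\hat F_i(t)>F_i(t)+u$, then some $\tau>F_i(t)+u$ has $\hat\theta_i(\tau)\le t$. If $\hat F_i(t)<F_i(t)-u$, then any $\tau$ strictly between these two numbers has $\hat\theta_i(\tau)>t$. In both cases some level pair has $i\in S$ and $w_i>u$. Hence $\|\hat F_i-F_i\|_\infty\le\mathcal E_i$.

Proposition 13 now gives (5) when $\eta\le c_0$. Otherwise (5) is trivial, since its left side is at most one.

For (6), take $R=crN$, with $c\le1/8$ so small that $R\ge1$ and $j\in B(i,R)$ imply $d_{\mathcal X}(x_i,x_j)\le r$. Put $\delta=M\lambda K/R\le C\eta/r$. We may assume $\delta\le1$. Lemma 10 with $U=\emptyset$ gives $\mathcal E_i\le\delta+\max_{j\in B(i,R)}D_{ij}$, as required.

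Finally, suppose the responses indexed by $O$ are altered, with $|O|=m$, and let $\Omega$ refer to the original sample. By (10), the new level sets satisfy (11) with $w_j-1_O(j)$ in place of $w_j$. Repeat the proof of (5) with these vectors and with $D'_{ij}=D_{ij}+|1_O(i)-1_O(j)|$. We have $\|D'\|\le\|D\|+CKm$, and $\mathcal E_i$ still bounds the error for $i\notin O$. The indices in $O$ contribute at most $m/n\le\lambda Km/n$. $\square$

### D.4 Proof of Corollary 4

Substitution gives $\eta\asymp r_n$. On $\Omega$ all edges have length at most $C/N$, so $\mathbb E[\|D\|1_\Omega]\le n^2(C/N)^{d+1}V(D)$. This is the bound on $V_n$. The statements at the design points follow from Theorems 2 and 3, Markov's inequality and $\mathbb P(\Omega^c)\le2n^{-2}$.

At a new point, on $\Omega$, Jensen's inequality and $D^{\rm Kol}\le1$ give
$$\|\hat F_x-F_x\|_\infty^2\le\frac2K\sum_{i:\,d_{\mathcal X}(x,x_i)\le C/N}\Big\{\|\hat F_i-F_i\|_\infty^2+D^{\rm Kol}(x,x_i)\Big\}.$$
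A ball of radius $C/N$ has probability at most $CK/n$. So the first terms integrate to at most $Cn^{-1}\sum_i\|\hat F_i-F_i\|_\infty^2$. The second terms have expectation at most $CV(D^{\rm Kol})/N\le CV(D^{\rm Kol})r_n$. $\square$

## Appendix E. Theorem 5

### E.1 Proof of part (a)

We use the usual sparse construction with Fano's inequality. An estimator gives labels $1\{\tilde\theta_i>1/2\}$, or $1\{\tilde F_i(1/2)<1/2\}$ if it estimates distributions. A label different from $f(x_i)$ costs at least a constant in either loss. It therefore suffices to count wrong labels.

Let $m=\lceil(2dn/\log n)^{1/d}\rceil$ and $\nu=nm^{-d}$. Then $\nu\to\infty$ and $\nu\le(\log n)/(2d)$. Split $[0,1]^d$ into $m^{d-1}$ columns, each made of $m$ cubes of side $1/m$. Choose one cube in each column, independently and uniformly. The indicator $f$ of their union belongs to $\mathcal C$.

Fix a column with chosen cube $J$, and condition on the other choices. Each resulting law of the sample has Kullback–Leibler divergence $\nu/2$ from the law with this column empty. By Fano's inequality, any estimate of $J$ is wrong with probability at least $1-(\nu/2+\log2)/\log m\ge1/2$.

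Estimate $J$ by the cube in the column with the most labels equal to one. If this estimate is wrong, the column has at least $n_J$ wrong labels, where $n_J$ is the number of points in $J$. By Chebyshev's inequality, $\mathbb P(n_J\ge\nu/2)\ge3/4$. So the column has at least $\nu/8$ wrong labels in expectation. The total over columns is at least $n/(8m)$, which proves the claim. $\square$

### E.2 Proof of part (b)

Write $\hat\theta=\hat\theta(1/2)$. We may assume $\mathcal R(\hat\theta,0)\le r_n$, since otherwise there is nothing to prove. Recall that $KN^2\asymp n$.

**Step 1: $\eta\ge c_2r_n$.** We use the lower bound for up-right matching (Shor, 1986; Rhee and Talagrand, 1988). For two independent samples of $k$ uniform points in a square, a maximum up-right matching leaves at least $c\sqrt k(\log k)^{3/4}$ points unmatched in expectation, for large $k$. By Hall's theorem, the number left in the first sample equals the largest excess of the first sample over the second on a coordinatewise upper set.

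Let $f=0$ and $\sigma_i=\mathrm{sign}(y_i)$. Split the unit square into $m^2$ equal boxes, where $m=\lceil n^{2/5}\rceil$. In each box choose an upper set maximizing the sum of the signs, and let $T$ index the points in the union of these sets.

Apply the matching bound in each box after discarding the surplus of the more frequent sign. The surplus has expectation at most $\sqrt n/m$. With probability tending to one, at least $n/(4m^2)\asymp n^{1/5}$ points of each sign remain. Hence
$$\mathbb E\sigma(T)\ge cm^2(n/m^2)^{1/2}(\log n)^{3/4}=cmnr_n .$$

The boundary of an upper set in a box meets at most $C(1+N/m)$ cells. All the boundaries together meet at most $\min\{N^2,C(m^2+mN)\}\le CmN$ cells. On $\Omega_1$, both endpoints of an edge of $\partial T$ are within $b$ cells of one of these. Thus $\lambda|\partial T|\le C\lambda K^2mN\le Cmn\eta$.

Raising $\hat\theta$ on $T$ cannot lower the objective, so $\sum_{i\in T}(1/2-1\{y_i\le\hat\theta_i\})\le\lambda|\partial T|$. Consequently
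$$\sigma(T)/2\le\lambda|\partial T|+\#\{i:|y_i|\le|\hat\theta_i|\}.$$
Split the last count according to whether $|\hat\theta_i|\le r_n^{1/3}$. Since $\mathcal R(\hat\theta,0)\le r_n$, its expectation is at most $2nr_n^{1/3}$. Using $\sigma(T)\le n$ off $\Omega_1$, we obtain
$$cmnr_n\le Cmn\eta+2nr_n^{1/3}+1 .$$
As $r_n^{1/3}=o(mr_n)$, this gives $\eta\ge c_2r_n$.

**Step 2: a signal that the estimator misses.** Let $\gamma>0$ be a small constant. The constants $c,C$ below do not depend on it. Put $k=\lceil(\gamma r_n)^{-1/2}\rceil$ and $l=k^{-2}\in[\gamma r_n/4,\gamma r_n]$. Split the unit square into $k^2$ equal boxes, and place a square of side $l$ in each. The indicator $f$ of their union lies in $\mathcal C$, and the union has area $l$.

We show that $\mathcal R(\hat\theta,f)>\gamma l$, which finishes the proof. Suppose otherwise. Let $S^*=\{i:f(x_i)=1\}$ and $S=\{i:\hat\theta_i>1/2\}$. Then $\mathbb E|S\triangle S^*|\le4\gamma nl$. By (10) with $T=S$, and writing $\Phi$ for the normal distribution function,
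$$\lambda\mathbb E|\partial S|\le\{\Phi(1/2)-1/2+2\gamma\}nl\le nl/5 .\tag{18}$$

Let $s\le N$ be the least power of two with $s\ge\max\{1,Nl/\sqrt\gamma\}$. Let $P$ count the ordered pairs of distinct $i,j\in S^*$ with $\mathrm{dist}(i,j)\le bs$. A square of side $t=3bs/N$ meets $\{f=1\}$ in area at most
$$(tk+2)^2l^2\le2t^2l+8l^2\le10\gamma t^2 .$$
Hence $\mathbb EP\le C\gamma Ks^2nl$.

On $\Omega_1$, the first bound of Lemma 11, with $D_{ij}=|1_S(i)-1_S(j)|$, gives
$$Cs^3|\partial S|\ge\sum_i\sum_{j\in B(i,s)}D_{ij}\ge(aKs^2-1)|S^*|-P-18Ks^2|S\triangle S^*| .$$
Take expectations on $\Omega_1$. For small $\gamma$ this yields $\mathbb E|\partial S|\ge cKnl/s$, so (18) implies $\lambda K\le Cs$.

If $s>1$, then $\eta\le Cs/N\le Cl/\sqrt\gamma\le C\sqrt\gamma\,r_n$. For small $\gamma$ this contradicts Step 1.

If $s=1$, then $\lambda K\le C$. On $\Omega_1$,
$$\lambda\sum_{i\in S^*}\deg(i)\le\lambda|\partial S^*|+\lambda P\le\lambda|\partial S|+C\lambda K|S\triangle S^*|+\lambda P .$$
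The right side has expectation at most $(1/5+C\gamma)nl\le nl/4$. So the expected number of $i\in S^*$ with $\lambda\deg(i)<1/2$ is at least $nl/2-1/n\ge nl/3$.

For these indices $\hat\theta_i=y_i$, since otherwise moving $\hat\theta_i$ toward $y_i$ would lower the objective. The degrees are independent of the errors, so
$$\mathcal R(\hat\theta,f)\ge(l/3)\,\mathbb E\min\{1,\epsilon_1^2\}>\gamma l$$
for small $\gamma$. This is again a contradiction. $\square$
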